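\documentclass[10pt,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Past}{\textit{Past}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\lev}[1]{|#1\rangle\!\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distillable entanglement accumulates in sequential Bell trials,\\ but not at the i.i.d.\ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spot-checking certifies the average quality of sequentially produced entangled pairs, each conditioned on its past. It does not say how many Bell pairs are available when the source and the measurement devices have quantum memory, communicate between trials and react to earlier outcomes. We answer this question for CHSH trials with value $2\sqrt2-\eps$, up to a logarithmic factor in the loss. In every such experiment, local operations and classical communication can reproduce the outcomes of each trial before the next one begins and still distill $1-O(\sqrt\eps\log(1/\eps))$ Bell pairs per trial. The protocol uses a seed of entanglement whose size does not depend on the number of trials. Conversely, there is a source with classical memory from which no protocol distills more than $1-\sqrt\eps/25$ pairs per trial. Independent and identically distributed trials give $1-O(\eps\log(1/\eps))$, so memory lowers the first-order rate, which it does not do for entropy. We also show that a sequential CHSH test with small constant noise certifies a linear amount of one-shot distillable entanglement in a state of unknown dimension, with no seed and no restriction on device memory.
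\end{abstract}

\maketitle

Statistical methods for sequential trials bound sums of past-conditional expectations. Zhang, Seshadri and Knill~\cite{ZSK} showed that a constant expected number of spot checks suffices for this purpose, even if the trials are not independent and identically distributed (i.i.d.). Their main application combines the CHSH inequality~\cite{CHSH} with self-testing~\cite{Kan}. It certifies the average fidelity with which a Bell pair can be extracted from the state of a trial, given the past of that trial. A user of the source needs more than this average. The user needs many good Bell pairs at the same time.

With memory, the second does not obviously follow from the first. The state of a later trial is conditioned on the earlier trials having been run, and the devices may use the earlier outcomes to decide where to look for entanglement next. If we remove a pair and invent the outcomes, then at constant noise we make an error of constant size. After a constant number of removals, the later trials no longer resemble the ones that were certified. If we measure the pair, we lose it.

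Earlier work treats parts of this problem. Reichardt, Unger and Vazirani~\cite{RUV} obtained many Bell pairs from sequential CHSH games with non-communicating devices, but the tolerated noise vanishes as the number of pairs grows. Arnon-Friedman and Yuen~\cite{AFY} certified entanglement of formation at constant noise with parallel games, and asked whether distillable entanglement can be certified as well. Arnon-Friedman and Bancal~\cite{AFB} certified one-shot distillable entanglement at the i.i.d.\ rate, assuming that the measurement devices hold no entanglement of their own and that unchecked systems are stored in trusted registers. Arqand, Kundu and Tan~\cite{AKT} allow quantum memory and constant noise. Their rigidity theorems compare probabilities up to a factor exponential in the number of trials, and so do not produce Bell pairs in trace distance. For entropy, general sequential devices achieve the i.i.d.\ rate to first order~\cite{DFR}.

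Here we show that one need not choose between measuring a pair and keeping its entanglement. We use this to turn past-conditional CHSH values into a count of Bell pairs under arbitrary memory. We also show that the count must fall short of the i.i.d.\ one.

\medskip
\noindent\textit{Setting and results.}
An \emph{experiment} has $n$ trials and an \emph{environment}, which comprises the source, the memories of both devices and any adversary. Trial $i$ has three steps.
\begin{enumerate}
\item The environment applies an arbitrary channel to everything it holds. It delivers a quantum system to each of Alice and Bob, and a classical message to both. The messages so far and the records of the earlier trials form $\Past_i$.
\item Settings $x,y\in\{0,1\}$ are chosen uniformly. Observables $A_x$ and $B_y$ with eigenvalues $\pm1$, which may depend on $\Past_i$, are measured projectively with outcomes $a$ and $b$.
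\item The record $(x,y,a,b)$ and the post-measurement systems return to the environment.
\end{enumerate}
General measurements are included by dilation. Write
\begin{equation}
I_i=4(-1)^{xy}ab,\qquad \Theta_i=\Exp(I_i|\Past_i)\le2\sqrt2,\qquad \hat I=\frac1n\sum_i I_i .
\end{equation}
We call the experiment \emph{closed} if the environment starts in a bipartite state $\rho$, with one part in each laboratory, and acts by local operations and classical communication (LOCC).

A \emph{distiller} replaces step 2 by an LOCC operation on the delivered systems and on private memories of Alice and Bob. It must return a record and two systems before the next trial starts, and its other communication is not passed to the environment. It starts with a \emph{seed} of $s$ Bell pairs. Like the extraction maps of self-testing, it may depend on the description of the experiment. For a closed experiment, the distiller and the environment together form an LOCC distillation protocol for a single copy of $\rho$ and the seed.

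Let $T\ge2$ be a power of two, let $\lambda=1+2\log_2T$, and define
\begin{equation}\label{eq:f}
f_T(\theta)=\max\Big\{0,\;1-\frac{2\lambda+7}{T}-3T\lambda\,(2\sqrt2-\theta)\Big\}.
\end{equation}
Our first result (Thm.~\ref{thm:acc}) is that every experiment has a distiller that reproduces the records, jointly with the final state of the environment, and in addition outputs
\begin{equation}\label{eq:count}
\Big\lfloor\sum_{i=1}^n f_T(\Theta_i)\Big\rfloor\ \text{Bell pairs.}
\end{equation}
The total error is $\delta$ in trace distance. The seed has size $\mathrm{poly}(T,1/\delta)$, whatever the number of trials and the dimensions.

Define $R(\eps)$ as the supremum of the rates $r$ with the following property. For every sequence of experiments with $n\to\infty$ and $\Prob(\hat I\ge2\sqrt2-\eps)\to1$, there are distillers with seed $o(n)$ that output $\lfloor rn\rfloor$ Bell pairs with error tending to zero. Our second result (Thm.~\ref{thm:rate}) is that, for a universal constant $C$ and $0<\eps\le1/2$,
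\begin{equation}\label{eq:rate}
1-C\sqrt\eps\,\log_2\frac1\eps\;\le\;R(\eps)\;\le\;1-\frac{\sqrt\eps}{25}.
\end{equation}
For i.i.d.\ trials the rate is at least $1-O(\eps\log(1/\eps))$; see Ref.~\cite{AFB} or Prop.~\ref{prop:many}. For small $\eps$, this exceeds the upper bound in Eq.~\eqref{eq:rate}.

\medskip
\noindent\textit{Measuring a pair and keeping its entanglement.}
The distiller moves the state of each noisy pair to Bob and is left with a clean pair. Bob then performs both measurements. This is state merging~\cite{HOW}, but the usual protocols work on long blocks, also for sources that are only almost i.i.d.~\cite{Datta}. In our setting the next pair is not available until the present one has been measured. Streaming concentration~\cite{BCG} avoids blocks, but it applies to pure states and does not measure them. We remove the delay in three steps.

First, we store entanglement in a battery whose charge is in a wide superposition. Batteries of this kind appear in Ref.~\cite{AMOP} and are related to embezzling and entanglement spread~\cite{vDH,Harrow}. We show that with such a battery a single quantum message can be teleported at its expected code length, without revealing its actual length. The unused part of the teleportation carries fresh entanglement, in the spirit of bits-back coding~\cite{HvC}.

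Second, we find the errors of a pair with a flag qubit that travels back and forth $T$ times. Alice and Bob rotate it by small opposite angles, which cancel if there is no error. Similar exchanges are used in interaction-free measurement~\cite{Kwiat} and in the Jain--Radhakrishnan--Sen protocol for the AND function, described in Ref.~\cite{BGKMT}. The flag costs $O(\lambda/T)$ on a good pair and $O(T\lambda)$ on a bad one, which explains Eq.~\eqref{eq:f}.

Third, we must prevent the small disturbances caused by the battery from adding up coherently in the memory of the devices. We waste just enough entanglement that the operator describing the gain of a trial becomes an affine function of the CHSH operator. The record then contains an unbiased estimate of the gain, and the first-order disturbance cancels. This is the mechanism that enforces the standard quantum limit in noisy metrology~\cite{FI,DKG}.

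\medskip
\noindent\textit{A source that checks its users.}
For the upper bound, the source secretly replaces a fraction $q$ of its Bell pairs by singlets. It continues only while the returned records are suitably correlated with these replacements. A distiller must therefore distinguish the two states in a typical trial, before it sees the next pair. Let $\ell$ and $\ell'$ be the average amounts of entanglement that it loses on the two states. We prove that
\begin{equation}\label{eq:trade}
(1-q)\ell+q\ell'\ \ge\ \tfrac45\sqrt q\;d_H^2\qquad(0<q\le 1/12),
\end{equation}
where $d_H$ is the Hellinger distance between the two outcome distributions (Thm.~\ref{thm:trade}). This holds whatever pure entangled state the distiller has in its memory. The entropic tradeoff of Ref.~\cite{BHSS} gives only order $q\log(1/q)$, and Refs.~\cite{LHK,HPS} study other tradeoffs for local discrimination with auxiliary entanglement. Our proof uses complex interpolation with antisymmetric tensor powers, a technique also used in Ref.~\cite{SBT}.

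\medskip
\noindent\textit{Application example.}
Suppose that a verifier reads only a random sample of the records. The estimation factors of Ref.~\cite{ZSK} give a lower confidence bound $\bar\Theta_{\rm lb}$ on the average of $\Theta_i$ over the $C_n$ other trials. The function $f_T$ is non-negative, convex and non-decreasing. Hence $\lfloor C_nf_T(\bar\Theta_{\rm lb})\rfloor$ is a lower confidence bound on the count in Eq.~\eqref{eq:count}, at the same confidence level.

For closed experiments we obtain three statements about the state of the devices (App.~\ref{app:closed}).
\begin{itemize}
\item For every $\delta$ there is an $\eps>0$, independent of $n$, such that $\Exp\hat I\ge2\sqrt2-\eps$ lets one distill $(1-\delta)n$ Bell pairs from one copy of $\rho$, with error $\delta$ and no seed, for all large $n$.
\item Stopping at a random time gives the same guarantee for the entanglement that remains in the devices.
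\item The usual many-copy distillable entanglement of $\rho$ is linear in $n$ whenever $\Exp\hat I\ge2.647$. At the value $2.7$ used as an example in Ref.~\cite{ZSK}, it is at least $0.21n$.
\end{itemize}

\medskip
\noindent\textit{Discussion.}
The distiller communicates during a trial, so it is not itself a Bell test. Its existence shows what the tested systems are worth. The constants in the single-copy results are poor: $f_{64}$ is positive only within about $2\times10^{-4}$ of $2\sqrt2$. The upper bound in Eq.~\eqref{eq:rate} uses a source outside the two laboratories. We do not prove it for closed experiments, where a protocol may act on all of $\rho$ at once.

\medskip
\noindent\textit{Conclusion.}
Past-conditional CHSH values accumulate into Bell pairs under arbitrary memory, with a loss of order $\sqrt\eps$ up to a logarithm. It remains to settle this logarithm, to find the optimal one-shot rate for closed experiments, and to decide whether every CHSH violation gives a positive rate.

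\appendix

\section{Notation and preliminaries}

All Hilbert spaces have finite but arbitrary dimension, and all alphabets are finite. The Pauli matrices are $X,Y,Z$, and a Bell pair is $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$. We write $\|\cdot\|_r$ for Schatten norms, including the quasi-norms with $r<1$, and $h_2$ for the binary entropy. Errors are trace distances, normalized to be at most one. To \emph{twirl} a pair of qubits is to apply a uniformly random Pauli matrix to one and its complex conjugate to the other, and then forget the choice. This dephases the pair in the Bell basis.

A \emph{branch} of a channel is a subfamily of the operators in some Kraus representation of it. Branches compose. For example, projection onto $\ket\Phi$ is a branch of the twirl.

\begin{lemma}\label{lem:branch}
Let $\omega\ge\sum_\nu\ket{\Psi_\nu}\bra{\Psi_\nu}$ and $\hat\omega=\sum_\nu\ket{\hat\Psi_\nu}\bra{\hat\Psi_\nu}$ be states, and let $o=\sum_\nu\langle\hat\Psi_\nu|\Psi_\nu\rangle$. Their trace distance is at most $\sqrt{2|1-o|}$.
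\end{lemma}
\begin{proof}
Complete $\sum_\nu\ket{\Psi_\nu}\ket\nu$ to a purification of $\omega$ using new labels. Its overlap with $\sum_\nu\ket{\hat\Psi_\nu}\ket\nu$ is $o$. The trace distance is therefore at most $\sqrt{1-|o|^2}\le\sqrt{2|1-o|}$.
\end{proof}

\section{An entanglement battery}

Fix $T$ and $\lambda$ as in Eq.~\eqref{eq:f} and put $\tau=T^{-2}$. Then
\begin{equation}\label{eq:kraft}
2^{-\lambda}=\tau/2\le1-2^{-\tau}.
\end{equation}
The \emph{levels} of the battery are the $j\in\tau\mathbb Z$ with $0\le j\le j_{\max}$. Let $k_j=\lfloor2^j\rfloor$. Each party holds the space $\bigoplus_j\mathbb C^{k_j}$, and $\lev j$ is the maximally entangled state of the two summands labeled $j$. For an integer $s$, the state $\lev s$ is $s$ Bell pairs.

\begin{lemma}\label{lem:battery}
LOCC can perform the following operations exactly. The first two preserve superpositions.
\begin{enumerate}
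\item[(a)] \emph{Message.} Let a register have an orthonormal basis $\ket u$ with lengths $\ell_u\in\tau\mathbb Z$, $\ell_u\ge0$, such that $\sum_u2^{-\ell_u}\le1$. For $j\ge\max_u\ell_u$, map $\lev j\ket u_A$ to $\lev{j-\ell_u}\ket u_B$. The same holds with the parties exchanged.
\item[(b)] \emph{Deposit.} For $\lambda\le j\le j_{\max}-1$, map $\lev j\ket\Phi$ to $\lev{j+1-\tau}$.
\item[(c)] \emph{Reset.} Measure the level. If it is at least $J$, prepare any given superposition of the $\lev j$ with $j\le J-\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Regard each half of $\lev j$ as a label $j$ together with a space of dimension $k_j$. Controlled on $j$ and $u$, Alice prepares a local copy of $\lev{j-\ell_u}$ and keeps one half as her new battery. Given $j$, the other half and the register holding $u$ lie in a space of dimension $\sum_uk_{j-\ell_u}\le k_j$. She teleports this space using the old battery.

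The outcome of the teleportation must not reveal $j$. Let $k$ be a common multiple of all $k_j$, and use outcomes in $\mathbb Z_k^2$. At level $j$, the Kraus operator of an outcome keeps the label and applies $k_j/k$ times the bra of the generalized Bell state indexed by the outcome modulo $k_j$. This is a complete measurement. Every outcome transmits the state, up to a Weyl operator, with amplitude $1/k$ at every level. Controlled on his old label, Bob undoes the Weyl operator and decodes. Alice measures her old label in the Fourier basis, and Bob removes the resulting phase. Finally he erases his old label, which equals the new level plus $\ell_u$.

(b) The state $\lev j\ket\Phi$ is maximally entangled with rank $2k_j$. By Eq.~\eqref{eq:kraft} and $j\ge\lambda$, we have $k_{j+1-\tau}\le2(2^j-1)\le2k_j$. Teleport half of a fresh $\lev{j+1-\tau}$ as in (a).

(c) By Eq.~\eqref{eq:kraft}, the target has Schmidt rank at most $2^{J-\lambda}/(1-2^{-\tau})\le2^J$. It can therefore be prepared by teleportation.
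\end{proof}

A \emph{metered circuit} is a sequence of local unitaries and messages, with ancillas in fixed pure states. Let $S^d$ shift the level by $d$. Away from the ends of the range of levels, the circuit acts as a Laurent polynomial in $S^\tau$ with operator coefficients. Replacing $S^d$ by $e^{ipd}$ gives an isometry $V(p)$, in which a message acts as $e^{-ip\ell}$ with $\ell=\sum_u\ell_u\ket u\bra u$. Thus $V(0)$ is the circuit with ordinary quantum messages. Define its \emph{cost operator} by
\begin{equation}\label{eq:cost}
iV(0)^\dagger V'(0)=\sum_tV_t^\dagger\,\ell^{(t)}\,V_t ,
\end{equation}
where $V_t$ is the part of $V(0)$ before the $t$'th message and $\ell^{(t)}$ is the length operator of that message. Its expectation is the expected total length.

\begin{lemma}\label{lem:compare}
Let $O_A$ and $O_B$ be observables of Alice and Bob with eigenvalues $\pm1$, and let $e=(1-O_AO_B)/2$. There is a metered circuit with $V(0)=(1-e)\otimes\ket0+e\otimes\ket1$, where the new flag qubit ends with Bob. Its cost operator is $c_0+\mu e$, where $c_0$ and $\mu$ depend only on $T$ and satisfy
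\[
0\le c_0\le(\lambda+2)/T,\qquad0\le\mu\le2T\lambda .
\]
\end{lemma}
\begin{proof}
Give the flag states $\ket0$ and $\ket1$ the lengths $\tau$ and $\lambda$, as Eq.~\eqref{eq:kraft} permits. Let $\vartheta=\pi/(4T)$. The flag starts in $\ket0$. In each of $T$ rounds, Alice applies $e^{-i\vartheta O_AY}$ to it and sends it to Bob. Bob applies $e^{i\vartheta O_BY}$ and, except in the last round, returns it. At the end the flag is $\ket0$ if $e=0$ and $-O_B\ket1$ if $e=1$. Bob removes the sign by applying $-O_B$ controlled on the flag.

The circuit commutes with $O_A$ and $O_B$, and changing both signs only reflects the angles. The cost is thus a function of $e$. For $e=0$, the flag is $\ket1$ with probability $\sin^2\vartheta\le T^{-2}$ in Alice's messages, and never in Bob's. Hence $c_0\le2T\tau+\lambda/T$. For $e=1$, each of these probabilities is at least as large, and the total length is at most $2T\lambda$.
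\end{proof}

\begin{lemma}\label{lem:waste}
Let $F=\sum_{l=1}^{16}a_l\otimes b_l$, where the $a_l$ and $b_l$ are contractions, and let $\ell_*$ be a positive integer. There is a metered circuit for which $V(0)$ is the identity, with the ancillas restored, and whose cost operator is $24+\ell_*F^\dagger F/256$.
\end{lemma}
\begin{proof}
We use a linear combination of unitaries~\cite{CW}. A register of dimension $64$ starts in the state $\chi$ that consists of a uniform superposition of the indices $l$ and two qubits in $\ket0$. Controlled on $l$, Alice applies a unitary dilation of $a_l$ using the first qubit. She sends the register to Bob, who does the same with $b_l$ and the second qubit. For input $\psi$, the component along $\chi$ is now $F\psi/16$. Bob sends the register to Alice, and she returns it. Bob undoes his unitary and sends the register to Alice, who undoes hers. All lengths in these four messages are $6$, except that $\chi$ has length $6+\ell_*$ in the second.
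\end{proof}

\section{An identity for the CHSH operator}

Write $\sigma(\varphi)=Z\cos\varphi+X\sin\varphi$. By Jordan's lemma, after adding unused dimensions, each party's system is a qubit tensored with a second space, and
\[
A_x=\sigma\big((-1)^x(\pi/4+\alpha)\big),\qquad B_y=\sigma\big(y\pi/2-(-1)^y\beta\big).
\]
Here $\alpha$ and $\beta$ are Hermitian operators on the second spaces, with spectra in $[-\pi/4,\pi/4]$. We extend the environment to the added dimensions by local channels that map them into the original ones. The operators $\alpha$ and $\beta$ are never measured, since the devices may later use coherence between their eigenspaces.

For given settings, define the \emph{frame qubits} by the Pauli operators
\begin{align*}
Z_x&=\sigma\big((-1)^x\alpha\big),& X_x&=\sigma\big(\pi/2+(-1)^x\alpha\big),\\
Z'_y&=\sigma\big(-(-1)^y\beta\big),& X'_y&=\sigma\big(\pi/2-(-1)^y\beta\big).
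\end{align*}
They are obtained from the original qubits by local unitaries. The devices measure the frame qubits and nothing else, because $A_x=(Z_x+(-1)^xX_x)/\sqrt2$, $B_0=Z'_0$ and $B_1=X'_1$. Let
\[
N_{xy}=\frac{1-Z_xZ'_y}2+\frac{1-X_xX'_y}2,\qquad N=\frac14\sum_{x,y}N_{xy},\qquad\cB=\sum_{x,y}(-1)^{xy}A_xB_y .
\]
Thus $N_{xy}$ counts the bit and phase errors of the frame qubits.

\begin{lemma}\label{lem:sos}
Let $\kappa=(1+\sqrt2)/2$. There are Hermitian operators $F_1,\dots,F_6$, each a sum of at most $16$ tensor products of local contractions, such that
\[
\kappa(2\sqrt2-\cB)-N=\kappa\sum_{k=1}^4F_k^2,\qquad 2\sqrt2-\cB=\frac{F_5^2+F_6^2}{\sqrt2}.
\]
In particular, $N\le\kappa(2\sqrt2-\cB)$.
\end{lemma}
\begin{proof}
The second identity holds with $F_5=(A_0+A_1)/\sqrt2-B_0$ and $F_6=(A_0-A_1)/\sqrt2-B_1$. For the first, define the two-qubit operators $\Pi_\pm=(1\mp YY)/2$ and
\[
P_1=\frac{ZZ+XX}2,\quad P_2=\frac{XZ-ZX}2,\quad P_3=\frac{ZZ-XX}2,\quad P_4=\frac{XZ+ZX}2 .
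\]
The operators $P_1,P_2$ anticommute and square to $\Pi_+$. The operators $P_3,P_4$ anticommute and square to $\Pi_-$. We have
\[
\sigma(\varphi)\otimes\sigma(\varphi')=P_1\cos(\varphi-\varphi')+P_2\sin(\varphi-\varphi')+P_3\cos(\varphi+\varphi')+P_4\sin(\varphi+\varphi').
\]
Summing over the settings gives
\[
N=1-P_1\cos\alpha\cos\beta,\qquad\cB=2\sqrt2\,(P_1\cos\alpha\cos\beta-W),
\]
where $W=P_2\sin\alpha\sin\beta+P_3\sin\alpha\cos\beta+P_4\cos\alpha\sin\beta$. Since $2\sqrt2\kappa-1=2\kappa$, it follows that
\[
\kappa(2\sqrt2-\cB)-N=2\kappa(1-H),\qquad H=P_1\cos\alpha\cos\beta-\sqrt2\,W .
\]
Now $2(1-H)=(1-H)^2+(1-H^2)$, and
\[
1-H^2=(\sin^2\alpha\cos2\beta+\cos^2\alpha\sin^2\beta)\,\Pi_++\cos2\alpha\cos2\beta\;\Pi_- .
\]
Both $\cos2\alpha$ and $\cos2\beta$ are non-negative. We take $F_1=1-H$, $F_2=\sin\alpha\sqrt{\cos2\beta}\,\Pi_+$, $F_3=\cos\alpha\sin\beta\,\Pi_+$ and $F_4=\sqrt{\cos2\alpha\cos2\beta}\,\Pi_-$.
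\end{proof}

\section{Entanglement-accumulation theorem}\label{app:acc}

\subsection{One trial}

Put $\Lambda=3T\lambda$, so that $\mu\kappa\le\Lambda$. Choose $\eta$ with
\[
\frac{2\lambda+6}T-\tau<\eta\le\frac{2\lambda+6}T,\qquad1-\eta-2\sqrt2\Lambda\in\tau\mathbb Z,
\]
and define $g(\theta)=1-\eta-\Lambda(2\sqrt2-\theta)$. Then $g(\pm4)\in\tau\mathbb Z$. Let $d_k=\mu\kappa$ for $k\le4$ and $d_5=d_6=(\Lambda-\mu\kappa)/\sqrt2$. Lem.~\ref{lem:sos} gives
\begin{equation}\label{eq:match}
\mu N+\sum_{k=1}^6d_kF_k^2=\Lambda(2\sqrt2-\cB).
\end{equation}
Set $\ell_*=2^{15}\Lambda T$ and $q_k=256d_k/\ell_*$. Since $\sum_kd_k\le4\Lambda$, we have $24\sum_kq_k\le1/T$. Therefore
\[
\eta_0=\eta-\tau-2c_0-24\sum_kq_k\ \ge\ \frac1T-2\tau\ \ge\ 0 .
\]

An \emph{active trial} consists of the following steps, with all coins shared by Alice and Bob.
\begin{enumerate}
\item With probability $q_k$, run the circuit of Lem.~\ref{lem:waste} for $F_k$. With the remaining probability, run none of these circuits. Also send a one-dimensional message whose length is $0$ or $\lceil\eta_0\rceil$, with mean $\eta_0$.
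\item Choose $x$ and $y$. Run the circuit of Lem.~\ref{lem:compare} for $Z_x,Z'_y$ and then for $X_x,X'_y$. Controlled on the two flags, Bob applies the Pauli correction that takes the indicated Bell state to $\ket\Phi$. He then maps the basis states of the flags to the corresponding Bell states.
\item Twirl the frame qubits and deposit them in the battery.
\item Bob performs the two measurements with settings $x$ and $y$ on his two flag qubits, and announces $a$ and $b$. Each party replaces its frame qubit by a fresh one in the corresponding eigenstate. The systems and the record are returned.
\end{enumerate}
With ordinary quantum messages, step 2 moves the state of the frame qubits to the flags, including all its correlations with other systems, and leaves the frame qubits in $\ket\Phi$.

Let $L$ be an integer that exceeds $|g(\pm4)|$, and also exceeds $\lambda+1$ plus the largest possible total length of the messages in a trial. We can take $L=\mathrm{poly}(T)$. Levels in $[L,j_{\max}-L]$ are \emph{safe}. For a positive integer $w$, the \emph{window} of width $w$ with floor $J$ is the unit vector
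\[
\phi_{J,w}\ \propto\sum_{J\le j\le J+w}\sin^2\!\Big(\frac{\pi(j-J)}w\Big)\lev j .
\]
The profile, extended by zero, has a continuous first derivative and a second derivative bounded by $2\pi^2/w^2$. Its mean square on the window is $3/8$. Hence
\begin{equation}\label{eq:window}
\|(S^\tau-1)^2\phi_{J,w}\|=O(\tau^2/w^2).
\end{equation}

Let $\nu$ list the coins, settings and outcomes of a trial. We compare the active trial with the ideal Kraus operators
\[
\hat K_\nu=\sqrt{\pi_\nu}\;\frac{1+aA_x}2\otimes\frac{1+bB_y}2\otimes S^{g(I)},\qquad I=4(-1)^{xy}ab,
\]
where $\pi_\nu$ is the probability of the coins and settings. These perform the original measurement and shift the battery by an amount that can be read from the record.

\begin{lemma}\label{lem:trial}
On safe levels, the active trial has a branch $\{K_\nu\}$ with the following property. Let $\Gamma=\sum_\nu\hat K_\nu^\dagger K_\nu$, regarded as a Laurent polynomial in $S^\tau$. There is $C_T=\mathrm{poly}(T)$ such that, for every window and every vector $\xi$ of the other systems,
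\[
\|(\Gamma^\dagger-1)(\xi\otimes\phi_{J,w})\|\le C_T\|\xi\|/w^2 .
\]
\end{lemma}
\begin{proof}
Take the branch in which the register of Lem.~\ref{lem:waste}, if used, ends in $\chi$, and the twirl projects the frame qubits onto $\ket\Phi$. Replace $S^d$ by $e^{ipd}$. For fixed coins and settings, $K_\nu(p)$ consists of the isometry $V(p)$ of steps 1 and 2, these projections, the factor $\sqrt{\pi_\nu}\,e^{ip(1-\tau)}$, and the measurement and preparation of step 4. The range of $V(0)$ satisfies the projections. Consequently $K_\nu(0)=\hat K_\nu(0)$, and $\sum_\nu K_\nu(p)^\dagger K_\nu(p)\le1$ for real $p$.

The circuits of step 1 act as the identity at $p=0$, and $X_xX'_y$ commutes with the first comparison at $p=0$. So the cost operators add. By Eqs.~\eqref{eq:cost} and~\eqref{eq:match},
\[
-i\sum_\nu K_\nu(0)^\dagger K_\nu'(0)=1-\tau-\Big(24\sum_kq_k+\sum_kd_kF_k^2+\eta_0+2c_0+\mu N\Big)=g(\cB).
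\]
Because $g$ is affine, we also have $\sum_\nu g(I)K_\nu(0)^\dagger K_\nu(0)=g(\cB)$. Hence
\[
\Gamma(p)=\sum_\nu e^{-ipg(I)}K_\nu(0)^\dagger K_\nu(p)
\]
satisfies $\Gamma(0)=1$, $\Gamma'(0)=0$ and $\|\Gamma(p)\|\le1$.

Write $\Gamma^\dagger=\sum_kG_k\otimes S^{k\tau}$, with $|k|\le2L/\tau$. The $G_k$ are Fourier coefficients of a contraction, so $\|G_k\|\le1$. Also $\sum_kG_k=1$ and $\sum_kkG_k=0$. Therefore
\[
\Gamma^\dagger-1=\sum_kG_k\otimes\big(S^{k\tau}-1-k(S^\tau-1)\big).
\]
For $|z|=1$ and integer $k$ we have $|z^k-1-k(z-1)|\le k^2|z-1|^2$. The claim now follows from Eq.~\eqref{eq:window}.
\end{proof}

\subsection{A sequence of trials}

\begin{theorem}[Entanglement accumulation]\label{thm:acc}
Let $T\ge2$ be a power of two and $0<\delta<1$. There is $s=\mathrm{poly}(T,1/\delta)$ such that every experiment has a distiller with seed $s$ whose final state is within trace distance $\delta$ of the following state. The messages, records and environment have the same joint state as at the end of the experiment. Given the messages and records, Alice and Bob hold $\lfloor\sum_if_T(\Theta_i)\rfloor$ perfect Bell pairs, uncorrelated with the environment.
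\end{theorem}

Here $\Theta_i$ is always the function of $\Past_i$ determined by the original experiment, extended arbitrarily to pasts of probability zero. Since the records are reproduced, the theorem also applies conditionally on any acceptance event of probability $p$, with error $O(\delta/p)$.

\begin{proof}
\emph{The distiller.} Let $w\ge\lambda$ be an integer, to be chosen below, and let $j_{\max}=s+(n+1)L$. The battery starts in $\lev s$. The parties keep a number $J$, initially $s$. If $f_T(\Theta_i)=0$, they perform the original measurement. Otherwise they run an active trial, preceded by a measurement of whether the level is safe, and add $g(I_i)$ to $J$. In an active trial,
\begin{equation}\label{eq:drift}
g(\Theta_i)\ge f_T(\Theta_i)+1/T .
\end{equation}
Before the active trial numbered $8^r$, for $r=0,1,\ldots$, they reset the battery to the window of width $4^rw$ with floor $J-2\cdot4^rw$, and lower $J$ to this floor. Lem.~\ref{lem:battery}(c) permits this if the measured level is at least the old $J$. If an update would make $J<L$, they give up and perform the original measurements from then on. They do the same if a level measurement gives an unexpected result. At the end they measure the level and, by teleportation, convert the battery into the required number of Bell pairs if it is large enough.

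\emph{The ideal process.} Replace each active trial by the operators $\hat K_\nu$. The messages, records and environment then evolve exactly as in the experiment. Given all classical labels, the battery is a window with floor $J$, uncorrelated with everything else. Until the parties give up, this window is safe.

Let $M_k$ be the sum of $g(I_i)-g(\Theta_i)$ over the first $k$ active trials, or over all of them if there are fewer. This is a martingale with increments bounded by $2L$. For $b>0$, the Azuma--Hoeffding inequality gives
\[
\Prob\big(M_k<-bk^{2/3}\text{ for some }k\big)\le\sum_{k\ge1}e^{-b^2k^{1/3}/(8L^2)},
\]
which is at most $\delta/2$ for some $b=\mathrm{poly}(T,1/\delta)$. The resets before the first $k+1$ active trials lower $J$ by at most $3w(k+1)^{2/3}$ in total. Outside the above event, Eq.~\eqref{eq:drift} shows that between the active trials numbered $k$ and $k+1$,
\[
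J\ \ge\ s+\sum f_T(\Theta_i)+\frac kT-(b+3w)(k+1)^{2/3},
\]
where the sum is over the first $k$ active trials. Choose
\[
s=L+\Big\lceil\sup_{k\ge0}\big\{(b+3w)(k+1)^{2/3}-k/T\big\}\Big\rceil .
\]
Then $J\ge L+\sum f_T(\Theta_i)$ throughout. The ideal process thus ends within $\delta/2$ of the state in the theorem.

\emph{Comparison.} Purify the environment, keeping its messages as classical labels. For each history $h$ of labels, let $\hat\Psi_h$ be the unnormalized vector of the ideal process. Let $\Psi_h$ be the corresponding vector of the real process, in the branch that uses Lem.~\ref{lem:trial} and in which all level measurements give expected results. This branch keeps the battery in the span of the $\lev j$.

Consider $o=\sum_h\langle\hat\Psi_h|\Psi_h\rangle$, which is initially one. Every step other than an active trial applies the same Kraus operators in both processes. These operators are complete on the support of the ideal state, so they preserve $o$. An active trial after history $h$, with window width $w_h$, changes $o$ by at most
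\begin{equation}\label{eq:step}
\|(\Gamma^\dagger-1)\hat\Psi_h\|\,\|\Psi_h\|\ \le\ \frac{C_T}{w_h^2}\cdot\frac{\|\hat\Psi_h\|^2+\|\Psi_h\|^2}2 .
\end{equation}
The weights $\|\hat\Psi_h\|^2$ define a probability distribution on the tree of histories. The weights $\|\Psi_h\|^2$ define a subprobability distribution, in which the children of a node have at most its total weight. The sum of Eq.~\eqref{eq:step} over all nodes is therefore at most the largest sum of $C_T/w_h^2$ along one path. At the end,
\[
|1-o|\le\sum_{r\ge0}\frac{7\cdot8^r\,C_T}{16^rw^2}=\frac{14C_T}{w^2}.
\]
Choose $w=\mathrm{poly}(T,1/\delta)$ so that this is at most $\delta^2/8$. By Lem.~\ref{lem:branch}, the two processes end within $\delta/2$ of each other. With these choices, $s=\mathrm{poly}(T,1/\delta)$.
\end{proof}

\section{Entanglement held by the devices}\label{app:closed}

\subsection{Distillation without a seed}

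\begin{corollary}\label{cor:noseed}
For every $0<\delta<1$ there are $\eps>0$ and $n_0$ with the following property. Every experiment with $n\ge n_0$ and $\Exp\hat I\ge2\sqrt2-\eps$ has a distiller with no seed that outputs at least $(1-\delta)n$ Bell pairs with error $\delta$. For a closed experiment, these pairs are distilled by LOCC from one copy of $\rho$.
\end{corollary}
\begin{proof}
Choose $T$ with $(2\lambda+7)/T\le\delta/4$. Let $s$ be the seed size in Thm.~\ref{thm:acc} for error $\delta/2$. Choose $\eps'>0$ with $\Lambda\eps'\le\delta/4$ and $s\sqrt{\kappa\eps'}\le\delta^2/32$. Call a trial good if $\Theta_i\ge2\sqrt2-\eps'$.

In each of the first $s$ good trials, the parties choose $x$ and $y$, twirl the frame qubits and keep them. They sample $a,b$ from the distribution that $\ket\Phi$ would give, and return the corresponding eigenstates $\ket{ab}$. They perform the original measurement in the other trials until then. Afterwards they follow Thm.~\ref{thm:acc}, with the stored pairs as the seed.

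One of these initial trials has a branch that stores a perfect pair and acts on the frame qubits as $\frac12\langle ab|\Phi\rangle\ket{ab}\bra\Phi$. The ideal trial stores a perfect pair and acts as $\frac12\ket{ab}\bra{ab}$. The resulting operator $\Gamma$ is the average over $x,y$ of the projector onto $\ket\Phi$ in the frame. Hence
\[
(1-\Gamma)^2\le1-\Gamma\le N\le\kappa(2\sqrt2-\cB).
\]
At this stage the history $h$ is $\Past_i$, so $\|(\Gamma-1)\hat\Psi_h\|\le\sqrt{\kappa\eps'}\,\|\hat\Psi_h\|$. By the argument following Eq.~\eqref{eq:step}, these trials add at most $\delta^2/32$ to $|1-o|$. The later trials add at most $\delta^2/32$. The real and ideal processes are thus within $\delta/2$, and the ideal battery fails with probability at most $\delta/4$.

Set $\eps=\eps'\delta^2/16$. By Markov's inequality, except with probability $\delta/4$, at most $\delta n/4$ trials are not good. Each good trial has $f_T(\Theta_i)\ge1-\delta/2$. The output is then at least $(1-\delta/2)((1-\delta/4)n-s)-1$ pairs, which exceeds $\lceil(1-\delta)n\rceil$ for large $n$.
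\end{proof}

\subsection{Early stopping}

Testing a random number of blocks, as in Ref.~\cite{RUV}, certifies entanglement that the test has not consumed.

\begin{corollary}
Let $\delta,\eps,n_0$ be as in Cor.~\ref{cor:noseed}. Consider a closed experiment with $K$ blocks of $n\ge n_0$ trials. Choose $k\in\{1,\dots,K\}$ uniformly and secretly, and run only the first $k-1$ blocks. Accept if each has observed CHSH value at least $2\sqrt2-\eps/8$. Except with probability $8/(K\eps)$, either the test rejects, or $(1-\delta)n$ Bell pairs can be distilled with error $\delta$ from the remaining state, given the past.
\end{corollary}
\begin{proof}
Call a block weak if, given its past, it fails with probability more than $\eps/8$. In a full run there is at most one first failure. So the expected number of weak blocks that are reached without an earlier failure is at most $8/\eps$. The probability of accepting with block $k$ weak is therefore at most $8/(K\eps)$. Since $I_i\ge-4$, a block that is not weak has expected CHSH value at least $2\sqrt2-\eps$. Cor.~\ref{cor:noseed} applies to it.
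\end{proof}

\subsection{Many copies of the devices}

Let $E_D(\rho)$ be the LOCC distillable entanglement per copy of $\rho$, in the limit of many copies.

\begin{proposition}\label{prop:many}
A closed experiment with $\Exp\hat I\ge2\sqrt2-\eps$ and $\kappa\eps\le1$ satisfies
\[
E_D(\rho)\ge n\big(1-2h_2(\kappa\eps/2)\big).
\]
\end{proposition}

For $n=1$ this gives the i.i.d.\ rate quoted after Eq.~\eqref{eq:rate}.

\begin{proof}
We use state merging~\cite{HOW}. For many copies of a state with positive coherent information, LOCC can transfer Alice's systems to Bob, preserve their joint state with any purifying reference, and produce uncorrelated Bell pairs at a rate equal to the coherent information, with vanishing error.

Run many copies of the experiment side by side. At trial $i$, group them by $(\Past_i,x,y)$. The states within a group are i.i.d. Put $Q=\langle N_{xy}\rangle/2$ for the group. Coherent information is convex and invariant under local unitaries, so twirling does not increase it. Its value on the frame qubits is thus at least $1-2h_2(Q)$. If $Q\le1/2$ and this is positive, merge the frame qubits and finish as in step 4 of an active trial. Otherwise perform the original measurements.

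The number of trials and groups is fixed, so the total error vanishes. The yield per trial is at least $\max\{0,1-2h_2(\min\{Q,1/2\})\}$, a convex non-increasing function of $Q$. By Lem.~\ref{lem:sos}, the mean of $Q$ over trials and groups is at most $\kappa\eps/2$. Jensen's inequality completes the proof.
\end{proof}

\section{Entanglement lost in local discrimination}

The symbols in this appendix are local to it. For probability vectors, let $d_H^2(p,p')=1-\sum_k\sqrt{p_kp'_k}$. The function $d_H$ is a metric, and the total variation distance is at most $\sqrt2\,d_H$.

A separable instrument has Kraus operators $A_k\otimes B_k$ with $\sum_kA_k^\dagger A_k\otimes B_k^\dagger B_k=1$. Every LOCC operation can be refined to one. Its \emph{loss} on a pure state is the initial entropy of entanglement minus the average final one.

\begin{theorem}\label{thm:trade}
Let $\psi$ be a bipartite pure state with marginal $\rho$ on Alice's side. Let $\psi'=(U\otimes1)\psi$, where $U$ is a unitary that commutes with $\rho$. Let a separable instrument have outcome distributions $p,p'$ and losses $\ell,\ell'$ on these states, measured in bits. Then Eq.~\eqref{eq:trade} holds with $d_H=d_H(p,p')$.
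\end{theorem}

Until the last line of the proof we measure entropy in nats. Restrict to the supports of the marginals and use the Schmidt basis, so that $\rho>0$ is diagonal and $\psi$ corresponds to the matrix $\rho^{1/2}$. Define
\begin{gather*}
G_k(z)=A_k\rho^{1/2+z}B_k^{\mathsf T},\qquad p_k(t)=\|G_k(it)\|_2^2,\\
\alpha_k=\|A_k\rho^{1/2}\|_2,\qquad\beta_k=\|\rho^{1/2}B_k^{\mathsf T}\|_2,\qquad
\Omega=\sum_k\sqrt{p_k}\,\|A_k\rho\|_1\,\|\rho B_k^{\mathsf T}\|_1 .
\end{gather*}
For real $t$, the vector $p(t)$ is the outcome distribution on the state $(\rho^{it}\otimes1)\psi$, and $p(0)=p$. Applying completeness to the product of the two marginals gives $\sum_k\alpha_k^2\beta_k^2=1$. H\"older's inequality and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:omega}
\Omega\le\sum_k\sqrt{p_k}\,\alpha_k\beta_k\le1 .
\end{equation}

\begin{lemma}\label{lem:sum}
The loss satisfies
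\[
\frac1\pi\int_{\mathbb R}\frac{d_H^2(p,p(t))}{t^2}\,dt\le\ell\qquad\text{and}\qquad\Omega\ge1-\frac{3\ell}2 .
\]
\end{lemma}
\begin{proof}
Consider an outcome with $p_k>0$. Let $s_1\ge s_2\ge\cdots$ be the non-zero singular values of $G_k(0)$. Put $w_l=s_l^2/p_k$, with $w_l=0$ beyond the rank, and $S_k=-\sum_lw_l\ln w_l$. In bases of singular vectors of $G_k(0)$, let $D_l(z)$ be the leading $l\times l$ minor of $G_k(z)$. Define
\[
u_k(z)=\sum_l(w_l-w_{l+1})\ln|D_l(z)|+\big(\tfrac12+\re z\big)S_k-\tfrac12\ln p_k,\qquad u=\sum_kp_ku_k .
\]
The minors are entire and non-zero at $z=0$, and their weights are non-negative. So $u$ is subharmonic on $\mathbb C$ and smooth near zero. Summation by parts gives $u_k(0)=0$. Along the real axis,
\[
u_k'(0)=\re\sum_l\frac{w_l\,G_k'(0)_{ll}}{s_l}+S_k=\frac{\re\Tr\big(G_k(0)^\dagger G_k'(0)\big)}{p_k}+S_k .
\]
Completeness gives $\sum_k\Tr(G_k(0)^\dagger G_k'(0))=\Tr(\rho\ln\rho)$. Hence $u(0)=0$ and $u'(0)=-\ell$.

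Let $\re z\ge0$ and $1/r=1/2+\re z$. The modulus of $D_l(z)$ is at most the product of the $l$ largest singular values $s_1(z),\dots,s_l(z)$ of $G_k(z)$. By concavity of the logarithm,
\[
u_k(z)+\tfrac12\ln p_k\le\frac1r\sum_lw_l\ln\frac{s_l(z)^r}{w_l}\le\ln\|G_k(z)\|_r .
\]
Using concavity again,
\[
u(z)\le\ln\sum_k\sqrt{p_k}\,\|G_k(z)\|_r .
\]
In particular, $u$ is bounded above on each strip $0\le\re z\le c$. On the imaginary axis $r=2$, so $u(it)\le-d_H^2(p,p(t))$. For $\re z\ge3/2$, write
\[
G_k(z)=(A_k\rho)\,\rho^{z-3/2}\,(\rho B_k^{\mathsf T}).
\]
The middle factor has norm one in the Schatten class with exponent $1/(\re z-3/2)$. H\"older's inequality, which holds for all positive exponents, gives $u(z)\le\ln\Omega\le0$.

The three-lines theorem for subharmonic functions~\cite{Ransford} now gives $u(z)\le\frac23\re z\,\ln\Omega$ for $0\le\re z\le3/2$. Differentiating at zero yields $\Omega\ge e^{-3\ell/2}\ge1-3\ell/2$. We have also shown that $u\le0$ on the right half-plane. So $u$ is at most the Poisson integral of its boundary values, and for $x>0$,
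\[
-\frac{u(x)}x\ge\frac1\pi\int_{\mathbb R}\frac{d_H^2(p,p(t))}{x^2+t^2}\,dt .
\]
Let $x\to0$ and use monotone convergence.
\end{proof}

Let $p'_k(t)=\|A_kU\rho^{1/2+it}B_k^{\mathsf T}\|_2^2$, and let $\gamma(t)=1/(2\pi t^2+\pi/2)$. This is the Cauchy density with Fourier transform $e^{-|\omega|/2}$.

\begin{lemma}\label{lem:twist}
$\displaystyle\int_{\mathbb R}\gamma(t)\,d_H^2(p,p'(t))\,dt\le3\ell$.
\end{lemma}
\begin{proof}
Fix $k$ with $p_k>0$, so that $\alpha_k\beta_k>0$. Put $F=\|A_k\rho\|_1/\alpha_k$ and $F'=\|\rho B_k^{\mathsf T}\|_1/\beta_k$. Polar decomposition gives contractions $V$ and $V'$ such that the square matrices $a=VA_k/\alpha_k$ and $b=B_k^{\mathsf T}V'/\beta_k$ satisfy $\Tr(\rho a)=F$ and $\Tr(\rho b)=F'$. Testing against the unit vector $U\rho^{1/2+it}$ gives
\[
\frac{\sqrt{p'_k(t)}}{\alpha_k\beta_k}\ge\|aU\rho^{1/2+it}b\|_2\ge\re\Tr\big(\rho^{1/2-it}\,U^\dagger aU\,\rho^{1/2+it}\,b\big).
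\]
Write $U^\dagger aU=F+\tilde a$ and $b=F'+\tilde b$. Since $U$ commutes with $\rho$,
\[
\Tr(\rho\tilde a)=\Tr(\rho\tilde b)=0,\qquad\|\tilde a\rho^{1/2}\|_2^2\le1-F^2,\qquad\|\rho^{1/2}\tilde b\|_2^2\le1-F'^2 .
\]
In terms of the eigenvalues $\rho_l$, the trace above equals
\[
FF'+\sum_{l,m}\Big(\frac{\rho_l}{\rho_m}\Big)^{1/2-it}\big(\tilde a_{lm}\sqrt{\rho_m}\big)\big(\sqrt{\rho_m}\,\tilde b_{ml}\big).
\]
Averaging over $t$ with density $\gamma$ replaces the first factor in the sum by $\min\{1,\rho_l/\rho_m\}$. By the Cauchy--Schwarz inequality, the real part of the averaged trace is at least
\[
FF'-\sqrt{(1-F^2)(1-F'^2)}\ \ge\ 2FF'-1 .
\]
Multiply by $\sqrt{p_k}\,\alpha_k\beta_k$ and sum over $k$. Eq.~\eqref{eq:omega} and Lem.~\ref{lem:sum} give
\[
\int\gamma(t)\sum_k\sqrt{p_kp'_k(t)}\,dt\ \ge\ 2\Omega-1\ \ge\ 1-3\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:trade}]
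Apply Lem.~\ref{lem:sum} to the instrument $A_kU\otimes B_k$, and combine it with Lem.~\ref{lem:twist}. For every $\nu>0$,
\[
3\ell+\nu\ell'\ge\int\Big(\gamma(t)\,d_H^2(p,p'(t))+\frac\nu{\pi t^2}\,d_H^2(p'(t),p')\Big)dt .
\]
For positive $c$ and $c'$ we have $cx^2+c'y^2\ge(x+y)^2/(1/c+1/c')$. The triangle inequality therefore gives
\[
3\ell+\nu\ell'\ge d_H^2(p,p')\int\frac{dt}{2\pi t^2+\pi/2+\pi t^2/\nu}=d_H^2(p,p')\sqrt{\frac{2\nu}{1+2\nu}} .
\]
Take $\nu=3q/(1-q)$. For $q\le1/12$,
\[
(1-q)\ell+q\ell'\ge\frac{1-q}3\sqrt{\frac{6q}{1+5q}}\;d_H^2\ge0.6\sqrt q\;d_H^2 .
\]
Conversion to bits gives Eq.~\eqref{eq:trade}, because $0.6/\ln2>4/5$.
\end{proof}

\section{The rate of accumulation}

\begin{theorem}\label{thm:rate}
Eq.~\eqref{eq:rate} holds for $0<\eps\le1/2$. The upper bound holds even if the source has only classical memory and the devices perform the ideal qubit measurements.
\end{theorem}
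\begin{proof}
\emph{Lower bound.} By the Azuma--Hoeffding inequality, $n^{-1}\sum_i\Theta_i\ge2\sqrt2-\eps-o(1)$ with probability tending to one. Let $T$ be the power of two in $[\eps^{-1/2},2\eps^{-1/2})$. Apply Thm.~\ref{thm:acc}, with $\delta\to0$ slowly enough that $s=o(n)$. By convexity, every rate below $f_T(2\sqrt2-\eps)$ is achieved. This value is $1-O(\sqrt\eps\log(1/\eps))$.

\emph{The source.} Put $q=\eps/6$. The source draws independent secret bits $e_i$ with $\Prob(e_i=1)=q$, and delivers $(Y^{e_i}\otimes1)\ket\Phi$. The measurements are those of Lem.~\ref{lem:sos} with $\alpha=\beta=0$, so the CHSH value given $e_i$ is $(-1)^{e_i}2\sqrt2$. From each returned record, the source computes
\[
v_i=\frac{I_i}4\Big(\frac{1-e_i}{1-q}-\frac{e_i}q\Big).
\]
Let $M$ be the first index with $\sum_{i\le M}(v_i-1)<-\sqrt n$, or $M=n$ if there is none. After trial $M$ the source delivers only $\ket{00}$. It ignores the returned systems.

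In the experiment itself, until the source stops, the $v_i$ are i.i.d.\ and bounded, with mean $\sqrt2>1$. Hoeffding's inequality and a union bound give $\Prob(M<n)\to0$. The mean of $I_i$ is $2\sqrt2(1-2q)>2\sqrt2-\eps$. Hence $\Prob(\hat I\ge2\sqrt2-\eps)\to1$.

\emph{An arbitrary distiller.} Refine all its operations to product Kraus operators, and let it keep all systems that it would discard or return. Condition on $e_1,\dots,e_{i-1}$ and on all refined outcomes before trial $i$. This determines whether $i\le M$, and makes the state $\xi$ of the distiller pure.

If $i\le M$, its next instrument acts on $\ket\Phi\otimes\xi$ with probability $1-q$, and on $(Y\otimes1)\ket\Phi\otimes\xi$ with probability $q$. The operator $Y$ commutes with Alice's marginal, so Thm.~\ref{thm:trade} applies. Let $d_i$ be the Hellinger distance between the two outcome distributions, and let $\bar v_i$ be the conditional mean of $v_i$. Then $\bar v_i$ is the difference of the means of $I_i/4=\pm1$ under these two distributions. Hence $\bar v_i\le2\sqrt2\,d_i$, and
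\[
d_i^2\ge\frac{\max\{\bar v_i,0\}^2}8\ge\frac{2\bar v_i-1}8 .
\]
The delivered pair adds one bit of entanglement, and the expected loss is at least $\sqrt q\,(2\bar v_i-1)/10$. After trial $M$, the expected entanglement cannot increase.

Since $|v_i|\le1/q$, the stopping rule guarantees $\sum_{i\le M}(v_i-1)\ge-\sqrt n-1-1/q$. The expected final entropy of entanglement is therefore at most
\[
s+\Exp M-\frac{\sqrt q}{10}\,\Exp\sum_{i\le M}(2v_i-1)\ \le\ s+\Big(1-\frac{\sqrt q}{10}\Big)n+\frac{\sqrt q}5\Big(\sqrt n+1+\frac1q\Big).
\]

Suppose that a final pure state passes the projection onto $m$ Bell pairs, on its output registers, with probability $p$. A separable state passes with probability at most $2^{-m}$. For pure states, the entropy of entanglement equals the relative entropy of entanglement~\cite{VP}. By data processing, it is thus at least $pm-1$. If the distiller has error $\delta$, the mean of $p$ is at least $1-\delta$. We conclude that
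\[
(1-\delta)m\le s+\Big(1-\frac{\sqrt q}{10}\Big)n+O(\sqrt n)
\]
for fixed $\eps$. Finally, $\sqrt q/10\ge\sqrt\eps/25$.
\end{proof}

\end{document}
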